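\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{oldthm}{Theorem}
\renewcommand{\theoldthm}{\Alph{oldthm}}
\numberwithin{equation}{section}
\newcommand{\ep}{\varepsilon}
\newcommand{\vp}{\varpi}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}

\title[All Optimal Resource Distributions]{All Optimal Resource Distributions in the One-Dimensional Logistic Diffusion Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine all resources $m$ that maximize the total equilibrium population of the logistic diffusion model on a bounded interval with no-flux boundary conditions, subject to $0\le m\le1$ and a prescribed mean $m_0\in(0,1)$. For every dispersal rate and every $m_0$, a maximizer consists of $k$ identical blocks, each the mirror image of its neighbors. This answers a question of Mazari and Ruiz-Balet. The number $k$ increases by one at each term of a decreasing sequence of dispersal rates. The proof shows that the advantage function of Heo and Lee is strictly concave at every block that cannot profitably be merged into a larger one. One step is reduced, by monotonicity, to the values of explicit functions at thirty points, and these values are tabulated.
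\end{abstract}
\maketitle

\section{Introduction}

\noindent\textit{1.1.\ Problem Statement}
\smallskip

Let $\Omega=(0,|\Omega|)$. A population with dispersal rate $\mu>0$ and resource $m$ is at equilibrium when its density solves
\begin{equation}\label{eq}
\mu\theta''+\theta(m-\theta)=0\ \text{ in }\Omega,\qquad \theta'=0\ \text{ on }\partial\Omega,\qquad\theta>0 .
\end{equation}
The following result goes back to Cantrell and Cosner \cite{CC}.

\begin{oldthm}\label{A}
If $m\in L^\infty(\Omega)$ and $\int_\Omega m>0$, then \eqref{eq} has exactly one solution $\theta_{m,\mu}$.
\end{oldthm}

Fix $m_0\in(0,1)$. Lou \cite{L08} asked for the optimal controls of
\begin{equation}\label{opt}
\sup\Big\{F_\mu(m):=\int_\Omega\theta_{m,\mu}\ :\ 0\le m\le1,\ \int_\Omega m=m_0|\Omega|\Big\}.
\end{equation}
After a partial result in \cite{NY}, Mazari, Nadin and Privat \cite{MNP22} proved that they are bang-bang.

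\begin{oldthm}
Optimal controls of \eqref{opt} exist, and each is a characteristic function.
\end{oldthm}

Their shape was identified in two regimes, in \cite{MNP20} and \cite{HL} respectively.

\begin{oldthm}\label{C}
If $\mu$ is large for given $m_0$, or if $m_0$ is small for given $\mu$, then the optimal controls are $\chi_{(0,m_0|\Omega|)}$ and its reflection.
\end{oldthm}

As $\mu\to0$ the optimal controls fragment \cite{MR,HK,MNP22}, although their perimeter is finite for each $\mu$ \cite{FMP}. In a discrete patch model they are periodic for certain parameters \cite{NLY}. Mazari and Ruiz-Balet \cite[Remark 4]{MR} asked whether periodicity holds for \eqref{opt}, and reported simulations suggesting that it need not.

The closest work is that of Heo and Lee \cite{HL}. They showed that an optimal control of bounded variation splits into blocks, on each of which $m$ is a single step and $\theta_{m,\mu}$ is monotone. They also introduced the advantage function
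\[
H(l,b)=\int_0^l\theta_{l,b}-b ,
\]
where $\theta_{l,b}$ solves \eqref{eq} on $(0,l)$ with $\mu=1$ and $m=\chi_{(0,b)}$. They proposed to solve \eqref{opt} through the convexity properties of $H$, and did so for small $m_0$.

\smallskip
\noindent\textit{1.2.\ Main Results}
\smallskip

We carry out this program for all $\mu$ and $m_0$. For $k\ge1$, let $m_k^+$ be the even function of period $2|\Omega|/k$ that equals $\chi_{(0,m_0|\Omega|/k)}$ on $(0,|\Omega|/k)$. Let $m_k^-(x)=m_k^+(x+|\Omega|/k)$.

\begin{theorem}[Periodicity]\label{T1}
For every $\mu>0$ and $m_0\in(0,1)$, each optimal control of \eqref{opt} equals $m_k^+$ or $m_k^-$ a.e.\ for some $k$.
\end{theorem}

\begin{theorem}[Number of blocks]\label{T2}
For every $m_0\in(0,1)$, the function $g(l)=H(l,m_0l)/l$ has exactly one critical point $l_*$, a nondegenerate maximum. There are thresholds $\infty=\mu_0>\mu_1>\mu_2>\cdots$ with
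\[
kl_*<|\Omega|/\sqrt{\mu_k}<(k+1)l_*\qquad(k\ge1)
\]
such that $m_k^+$ and $m_k^-$ are optimal if and only if $\mu_k\le\mu\le\mu_{k-1}$.
\end{theorem}

Thus there are exactly four optimal controls at each threshold, and exactly two otherwise. Theorem \ref{T2} also shows that $\mu\mapsto F_\mu(m)$ is unimodal for every single step $m=\chi_{(0,b)}$, $0<b<|\Omega|$. This fails for general $m$ \cite{LL}. The next statement contains both parts of Theorem \ref{C}, and covers $m_0$ near $1$ as well.

\begin{corollary}\label{Cor}
If $\mu\ge0.56\,m_0(1-m_0)|\Omega|^2$, then the optimal controls are $\chi_{(0,m_0|\Omega|)}$ and its reflection.
\end{corollary}

The function $H$ is not concave, so Jensen's inequality does not give these results. In Section 2 we replace any control by blocks nested in a largest one. This combines the phase-plane modification of \cite{HL} with an uncrossing argument in the style of Aubry--Mather theory \cite{AL}. In Section 3 we bound from below the gain from merging a block into the largest one. Section 4 shows that $H$ is strictly concave wherever this gain does not exceed the advantage of the merged block. In Section 5 we deduce that all blocks coincide. Of the results quoted above, only Theorem \ref{A} is used.

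\section{Block Decomposition}

We rescale so that $\mu=1$ and $\Omega=(0,L)$, where $L=|\Omega|/\sqrt\mu$. By the maximum principle, $0<\theta<1$. Dividing \eqref{eq} by $\theta$ gives the identity $\int\theta-\int m=\int(\theta'/\theta)^2$ of \cite{L06}.

Put $W(\theta)=\theta^2-\frac23\theta^3$. A \emph{profile} is a continuous function $w\ge0$, compactly supported in $(0,1)$, such that $w-\frac23\theta^3$ is nonincreasing and $w+W$ is nondecreasing. Integrating over $\{w>0\}$, we set
\[
H[w]=\int\frac{\sqrt w}{\theta^2}\,d\theta,\qquad
b[w]=\int\frac{\theta\,d\theta}{\sqrt w}-H[w],\qquad
d[w]=\int\frac{(1-\theta)\,d\theta}{\sqrt w}+H[w].
\]
On each component of $\{\theta'\ne0\}$ we have $\theta'^2=w(\theta)$ for a profile $w$. The three numbers are then the integrals of $(\theta'/\theta)^2$, $m$ and $1-m$ over that component. Every profile satisfies $w\le\min\{\frac23\theta^3,\frac13-W\}$, so $w/\theta^2<\min\{\theta,1-\theta\}$. Hence the integrands of $b$ and $d$ are positive and decreasing in $w$.

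The \emph{block} with range $(a,A)$, where $0<a<A<1$, is the profile
\[
w_{a,A}=\min\{\tfrac23\theta^3+\xi,\ \zeta-W\}^+,\qquad \xi=-\tfrac23a^3,\quad \zeta=W(A).
\]
It is the largest profile supported in $[a,A]$. It corresponds to $\theta_{b+d,b}$, which has an arc of length $d$ with $m=0$ and an arc of length $b$ with $m=1$. By Theorem \ref{A}, each $(b,d)\in(0,\infty)^2$ belongs to exactly one block.

We write $X\le Z$ if the range of $X$ lies in that of $Z$. This is the coordinatewise order in $(\xi,\zeta)$. A \emph{$\xi$-line} is a line with $\zeta$ fixed and $\xi$ increasing, and a \emph{$\zeta$-line} is defined likewise. A finite or countable family of blocks $X_0,X_1,\dots$ is \emph{nested} if $X_i\le X_0$ for all $i$.

\begin{lemma}\label{sort}
Let $w_i$ be countably many profiles with $\sum(b+d)[w_i]<\infty$. Suppose that $\bigcup\{w_i>0\}$ is, up to a null set, an interval $(a,A)$ with $0<a<A<1$. Then there is a nested family whose total $H$ is no smaller and whose totals of $b$ and $d$ are no larger.
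\end{lemma}

\begin{proof}
The finiteness assumption gives $\max w_i\to0$. The $j$th largest value $w^{(j)}=\sup_{|I|=j}\min_{i\in I}w_i$ is a profile, and this sorting preserves the three totals. Replace $w^{(1)}$ by $w_{a,A}$. For $j\ge2$, replace $w^{(j)}$ on each component of $\{w^{(j)}>0\}$ by the block with that range. These replacements raise the profiles and change their positivity sets only by null sets.
\end{proof}

We now compute with a single block. Let $s=\sqrt{\zeta-\xi}$ and $v$ be the values of $\theta$ and $|\theta'|/\theta$ where the two arcs meet. Put
\begin{gather*}
V=v^2,\quad \tau=\frac{3V}{2s},\quad r=1-\tau,\quad u=1-s,\quad y=\frac su,\quad\omega=rs,\\
\ep=1-\omega=u+\tfrac32V,\quad \vp=3-2\omega,\quad e=3\zeta=\vp s^2,\quad E=\frac{s^2}{1-e}.
\end{gather*}
Blocks correspond to the pairs $(\tau,s)\in(0,1)^2$ with $e<1$. Note that $1-e=u^2(1+2s)-3s^2V$ and $V=\frac23(s-\omega)$. It follows that
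\begin{equation}\label{V}
V<\min\{s,u\},\qquad V<\bar V:=\frac{u^2(1+2s)}{3s^2},\qquad V<\frac{\ep^2}{1+\ep}.
\end{equation}
If $\tau\ge\frac12$, then $s<0.653$, $y<1.88$, $\vp>\frac73$ and $\ep>\frac23$.

The arc $m=0$ is described by
\begin{gather*}
F=\int_0^1(r+\tau\lambda^2)^{-2/3}d\lambda={}_2F_1(\tfrac23,1;\tfrac32;\tau),\qquad t=\tfrac23\tau F,\\
1+\Phi=\int_0^1(r+\tau\lambda^2)^{-1/3}d\lambda={}_2F_1(\tfrac13,1;\tfrac32;\tau),\\
R=2-\Phi,\quad h=\frac R{2+t},\quad C=R(2+t),\quad \alpha=\frac{2\omega}{2+t},\quad k_0=\frac{\tau R}{3r}.
\end{gather*}
Here $0<\Phi<2$, and the series give
\begin{equation}\label{ode}
6\tau r\,\Phi'=\tau R-3r\Phi,\qquad 6\tau r\,t'=\tau(2+t)+3rt .
\end{equation}
So $t$, $\Phi$, $tR$ and $C$ increase with $\tau$, $h$ decreases, $C\ge4$, and
\begin{equation}\label{k0}
k_0'/k_0\ge(1-\tfrac16\tau)/(\tau r),\qquad k_0\ge\tfrac23\tau r^{-5/6}\ge t .
\end{equation}

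On the arc $m=1$, define $\theta_\lambda\in[s,A]$ by $W(\theta_\lambda)=\zeta-\lambda^2s^2V$. Write $\langle\cdot\rangle=\int_0^1\cdot\,d\lambda$, and put
\[
Y=\Big\langle\frac s{1-\theta_\lambda}\Big\rangle,\quad G=1-\Big\langle\frac s{\theta_\lambda}\Big\rangle,\quad T=\Big\langle\frac{s^3V}{\theta_\lambda(1-\theta_\lambda)^3}\Big\rangle,\quad\delta=Y-y .
\]
With $|\theta'|$ as the variable of integration, the integrals of $\theta$ over the two arcs are $v(1+\Phi)$ and $vY$, and
\[
d=t/v,\qquad b=v(1+Y-G),\qquad H=v(\Phi+G).
\]
Let $D_0=2s^2\partial_\xi$ and $D_1=2s^2\partial_\zeta$. Then
\begin{align*}
D_0s&=-s,& D_0V&=2(u+V),& D_0\tau&=3\ep/s,& D_0\omega&=-\vp,\\
D_1s&=s,& D_1V&=2(s-V),& D_1\tau&=3r,& D_1\omega&=-2\omega .
\end{align*}

\begin{lemma}\label{form}
We have $vD_iH=k_i$, $vD_0d=\nu_0$, $vD_1b=\nu_1$ and $vD_0b=vD_1d=1$, where
\[
\nu_0=\frac1\alpha-1,\qquad k_1=\frac{V(3+Y)}\vp,\qquad n:=k_1+\nu_1=y+T .
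\]
Moreover $T=EV(1+3y-G)$. With $\Lambda=y+2\omega+3s+sY-6k_1$,
\begin{gather*}
vD_0(vY)=s,\quad vD_1(vY)=n-s,\quad vD_0(vG)=V,\quad vD_1(vG)=k_1-V,\\
D_0k_1=1+k_1(u-V)/V,\qquad D_1k_1=k_1+(T+\Lambda)/\vp,\\
D_1n=n+E(6n+1-2s-sG-k_1).
\end{gather*}
\end{lemma}

\begin{proof}
Changing $\xi$ only moves the endpoint of the arc $m=1$ along its trajectory. This gives $D_0b$, $D_0(vY)$ and $D_0(vG)$. In the same way $vD_1d=1$, $vD_1(v+v\Phi)=s$ and $vD_1(v\Phi)=V$. The formula for $\nu_0$ follows from $d=t/v$ and \eqref{ode}.

Differentiating $H[w]$ gives $D_iH=s^2\int\theta^{-2}dx$, the integral being over the arc $m=i$. On the two arcs, $(\theta'/\theta)'$ equals $\theta/3-\xi/\theta^2$ and $\theta/3-\zeta/\theta^2$. Integrating these identities gives $k_0$ and $k_1$.

Let $\eta=|\theta'|$. Differentiating $vY=\int_0^{sv}(1-\theta)^{-1}d\eta$ gives $vD_1(vY)=y+T-s$. Since $b+H=v(1+\Phi+Y)$, we obtain $n=y+T$. The closed form of $T$ comes from integrating
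\[
\frac d{d\eta}\frac{3\eta}{1-\theta}=\frac{1-e}{\theta(1-\theta)^3}-\frac1\theta .
\]
The last three formulas follow by differentiating $\vp k_1=V(3+Y)$ and $(1-e)n=su(1+2s)+s^2V(1-G)$.
\end{proof}

\begin{lemma}\label{bounds}
\textup{(i)} We have $0<\delta\le T$ and $T\ge VY^3$. If $s\ge\frac14$, then $\delta\le T/3$ and $T\ge Vy^2/u$.

\textup{(ii)} For $j(\theta)=1/(1-\theta)$ and for $j(\theta)=-1/\theta$,
\[
\tfrac16j(\theta_1)+\tfrac56j(\theta_{\sqrt{1/5}})\le\langle j(\theta_\lambda)\rangle\le\tfrac49j(\theta_0)+\tfrac59j(\theta_{\sqrt{3/5}}).
\]

\textup{(iii)} We have $3uG/V\le1+(1.53s-1)V/\bar V$. In particular, if $\tau\ge\frac12$ then $G\le V/(3u)$ and $T\ge EV(1+\frac{16}9s)/u$.
\end{lemma}

\begin{proof}
(i) Integration by parts shows that $\delta$ is the integral defining $T$ with an extra factor $\lambda^2$. If $s\ge\frac14$, the integrand of $T$ decreases in $\lambda$, and Chebyshev's inequality applies. Jensen's inequality gives $T\ge VY^3$.

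(ii) The third derivative of $-1/\theta$ with respect to $W$ is a positive multiple of $28\theta^2-40\theta+15>0$. The symmetry $\theta\mapsto1-\theta$ gives the same sign for $1/(1-\theta)$. The two bounds are the Gauss--Radau rules in the variable $\lambda^2$.

(iii) The sign just found shows that $3uG/V$ is convex in $V\in(0,\bar V)$ for fixed $s$. It equals $1$ at $V=0$. At $V=\bar V$ the integral is elementary. With $z^2=(1+2s)/3$, the value is $s(3z^2-1)(1+2z)z^{-3}(1+z)^{-2}$. The rational function of $z$ here has maximum $1.522\ldots$ for $3^{-1/2}\le z\le1$.
\end{proof}

Since $\delta\le T$, we have $k_1\le\frac23\tau n$. Hence $\nu_1>0$ and, by \eqref{k0}, $k_1/\nu_1\le2\tau/(3-2\tau)<k_0$. Also $k_0/\nu_0=Vh/(1-\alpha)<V/\ep\le k_1$. Therefore $\nu_0\nu_1>1$, and $(b,d)$ are smooth coordinates. The gradient $(p^*,q^*)=(H_b,H_d)$ solves $p^*+\nu_0q^*=k_0$ and $\nu_1p^*+q^*=k_1$. Thus $q^*>0$ and
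\begin{equation}\label{p}
0<p^*=\frac{k_1-k_0/\nu_0}{y+T-k_1-1/\nu_0}<\min\{k_0,2\}.
\end{equation}
Equivalently,
\begin{equation}\label{NK}
\frac{p^*}{1+p^*}=\frac{2\tau}3\,\frac{N_0+N_1}{K_0+K_1},
\end{equation}
where
\begin{gather*}
N_0=(2+t)\Big[\frac{(1-\alpha)(3-2s)}\vp-hu\Big]=\frac{t(3-2s)+2\tau s}\vp+\Phi u,\\
N_1=\frac{(2\ep+t)u\delta}\vp,\qquad K_0=t+2\tau-\tfrac23\tau Ru,\qquad K_1=\frac{(2\ep+t)T}y .
\end{gather*}

Both $k_0$ and $k_1$ increase in $\xi$ and in $\zeta$. For $D_1k_1$, this follows from $\vp D_1k_1=\nu_1+2\omega+k_1(\vp(1+\frac3{2\tau})-5)$ and $\vp\ge1+2\tau$. We have $dH=k_0\,db$ on $\xi$-lines and $dH=k_1\,dd$ on $\zeta$-lines. Integrating from the degenerate block $a=A$ gives
\begin{equation}\label{cone}
H<k_0b,\qquad H<k_1d .
\end{equation}

For constants $p,q\ge0$ let $J=H-pb-qd$. Lemma \ref{form} gives
\begin{equation}\label{twist}
4vs^4J_{\xi\zeta}=\Gamma:=1+p\Big(1+\frac3{2\tau}\Big)+\frac qV(u-V)>0 .
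\end{equation}
For $0\le p\le k_0$, the value of $q$ that makes $J_\xi$ vanish is
\[
Q=\frac{k_0-p}{\nu_0}=V\,\frac{h(1-p/k_0)}{1-\alpha}.
\]
With $q=Q$, define
\begin{align*}
M_0&=\big(k_0-p+Q-\ep\Gamma\big)/\omega,\\
M_1&=E\big[6(k_1-Q)+p(5k_1+1-2s-sG)\big]-Q-(1+p)(T+\Lambda)/\vp .
\end{align*}
By \eqref{ode}, $M_0=QD_0\nu_0-D_0k_0$, so $D_0Q=-M_0/\nu_0$ for fixed $p$. When $p=p^*$, Lemma \ref{form} and the relation $pn=(1+p)k_1-Q$ give $M_1=pD_1\nu_1-D_1k_1$. Hence, for $(p,q)=(p^*,q^*)$,
\[
-4vs^4D^2_{(\xi,\zeta)}J=\mathbf M:=\begin{pmatrix}M_0&-\Gamma\\-\Gamma&M_1\end{pmatrix}.
\]
We call a block \emph{concave} if this matrix is positive definite. This means that the Hessian of $H$ in $(b,d)$ is negative definite there.

\section{Growth of the Advantage Function}

We first show that the marginal gains cannot decay too fast.

\begin{lemma}\label{decay}
\textup{(i)} On every $\zeta$-line, $P=k_1/\nu_1$ satisfies $dP/db\ge-\frac94P$.

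\textup{(ii)} On every $\xi$-line, for fixed $p\in[0,k_0)$, we have $dQ/dd\ge-0.9\,Q^{3/2}$.
\end{lemma}

\begin{proof}
(i) Let $\varrho=-(\log P)_\zeta/b_\zeta$. By \eqref{twist},
\[
(\log P)_\xi=\frac{1+P(1+\frac3{2\tau})}{2s^2k_1},
\]
which decreases in $\zeta$ wherever $P_\zeta\le0$. Also $b_{\xi\zeta}<0$. So $\varrho$ increases along a $\xi$-line once it is positive. It therefore suffices to treat $\tau=1$, to which the formulas for the arc $m=1$ extend smoothly.

There $V=\frac23s$, $e=3s^2<1$, $k_1=\frac29s(3+Y)$ and
\[
\varrho=\frac v{\nu_1^2}\Big[E(6n+1-2s-sG-k_1)-\frac{n(2n-3k_1)}{6k_1}\Big].
\]
Lemma \ref{bounds} gives $2n-3k_1\ge\frac43sy+(2-\frac23s)T\ge\frac43E(1+2s)$. It also gives
\[
(1+2s)n/s^2\ge7.4+2.48Y^3\ge\tfrac29(3+Y)(6+5Y).
\]
Together these say that $n(2n-3k_1)\ge6k_1E(5k_1-2s)$. Hence $\varrho\le vE(6\nu_1+1)/\nu_1^2$.

Since $s\delta\le T/4$, we have $\nu_1\ge\frac13s+\frac79sy+\frac{17}{18}T\ge EZ/(3su)$, where $Z=1+\frac43s-\frac{10}9s^2-\frac23s^3$. Thus $\varrho\le9vu\,(2sZ+u(1-3s^2))/Z^2$. Finally $4v\le1+\frac83s$, and
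\begin{multline*}
Z^2-(1+\tfrac83s)u\big(2sZ+u(1-3s^2)\big)\\=\tfrac{s^2}{81}\big(72-150s-113s^2+468s^3-252s^4\big)>0
\end{multline*}
for $0<s\le0.58$. So $\varrho\le\frac94$.

(ii) We have $dQ/dd=-vM_0/\nu_0^2$. With $\vartheta=1-p/k_0$, the claim becomes
\begin{equation}\label{ii}
\vartheta-(1-\alpha)\ep\Gamma/k_0\le0.45\sqrt C\,(1-\alpha)^{3/2}\vartheta^{3/2}.
\end{equation}
We use $\vartheta^{3/2}\ge1-\frac32(1-\vartheta)$ and $\alpha\le\omega$.

If $\ep\le0.81$, then $k_0\le V/\omega$ and \eqref{V} give $(1-\alpha)\ep/k_0\ge1-\ep^2$. The left side of \eqref{ii} is then at most $\ep^2\vartheta^{3/2}\le0.9\,\ep^{3/2}\vartheta^{3/2}$, which suffices.

If $\ep\ge0.81$, then $\Gamma\ge1+\frac52k_0(1-\vartheta)$ bounds the left side by $(1-0.656/k_0)^+\vartheta^{3/2}$. Also $\alpha k_0=Vh\le s/2\le0.31$, so $(1-\alpha)^{3/2}\ge1-0.465/k_0$. For $\tau\ge0.81$ we have $C\ge4.95$, so $0.45\sqrt C\ge1$. For $\tau\le0.81$ we have $k_0\le2.31$, so $1-0.656/k_0\le0.9(1-0.465/k_0)$. In both cases \eqref{ii} follows.
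\end{proof}

Define the increasing concave functions
\[
\varphi(b)=\tfrac49\big(1-\exp(-\tfrac94b)\big),\qquad \psi_q(d)=\frac d{1+0.45\,d\sqrt q}.
\]
They vanish at $0$ and have slope at most $1$.

\begin{proposition}\label{growth}
Let $X\le Z$, and let $(p,q)$ be the gradient of $H$ at $X$. Then
\[
H(Z)-H(X)\ge p\,\varphi\big(b(Z)-b(X)\big)+q\,\psi_q\big(d(Z)-d(X)\big).
\]
\end{proposition}

\begin{proof}
First raise $\zeta$, and let $b_1,d_1$ be the increments of $b,d$. The gain in $H$ is at least $P\varphi(b_1)$ by Lemma \ref{decay}(i). It is also at least $k_1d_1$. Here $P$ and $k_1$ are taken at $X$. Since $p/P+q/k_1=1$, the gain is at least $p\varphi(b_1)+qd_1$.

Next raise $\xi$, with increments $b_0,d_0$. Now $dH=p\,db+Q\,dd$, and initially $Q\ge q$ by \eqref{twist}. By Lemma \ref{decay}(ii) the gain is at least $pb_0+q\psi_q(d_0)$. Add the two bounds and use $\varphi',\psi_q'\le1$.
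\end{proof}

\section{Concavity of the Advantage Function}

Proposition \ref{growth} suggests the following condition on a block:
\begin{equation}\label{star}
H\ge p^*\varphi(b)+q^*\psi_{q^*}(d).\tag{$*$}
\end{equation}

\begin{proposition}\label{key}
Every block that satisfies \eqref{star} has $\tau>\frac12$ and is concave.
\end{proposition}

Put $\gamma(x)=tx/(1+0.45\,t\sqrt x)$. Divided by $v$, the right side of \eqref{star} is the value at $p=p^*$ of
\[
\Psi(p)=p\,\varphi(b)/v+\gamma(Q/V),\qquad0\le p\le k_0 .
\]
The function $\Psi$ is concave, and \eqref{star} reads $\Phi+G\ge\Psi(p^*)$.

\begin{lemma}\label{small}
If $s\le\frac34$, then $\Psi(k_0)>\Phi+G$. If $\tau\le\frac12$, then \eqref{star} fails.
\end{lemma}

\begin{proof}
Comparing Taylor coefficients gives $\Phi\le\frac25t-\frac2{45}\tau$ and $1/F\le1-\frac49\tau-\frac8{81}\tau^2$. For $\tau\le\frac12$ we also have $F\le1.345$ and $\Phi\le\frac29\tau+0.19\tau^2$. Hence $\Phi\le0.36t$ and $hF\ge1$ for $\tau\le\frac12$.

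\emph{The value $\Psi(k_0)$.} On a $\xi$-line, \eqref{k0} and \eqref{V} give $d\log k_0/db\ge2\ep/v\ge2$. Since $dH=k_0\,db$, we get $H\le\frac98k_0\varphi(b)$ for every block. That is, $\Psi(k_0)\ge\frac89(\Phi+G)$.

If $s\le\frac34$, then $2\ep/v\ge4\sqrt{3u/2}>\frac94$, so $k_0\varphi(b)-H$ increases along the line. It vanishes at a degenerate block, so we need only check $s=\frac34$. There $v<0.305$ and $b\ge4v$, so $\varphi(b)/v>1.36$. Lemma \ref{bounds}(iii) gives $G\le\frac23\tau(1+0.8\tau)\le k_0$, and $\Phi\le0.36k_0$. This proves the first claim.

\emph{The value $\Psi(0)$ for $\tau\le\frac12$.} We have $\Psi(0)=\gamma(x)$ with $x=h/(1-\alpha)$. The quantity $t^2x=t^2R/(t+2\tau+2ru)$ increases in $\tau$ and in $s$. Also $s<0.677$ if $\tau\ge0.4$, and $\tau<0.186$ if $s\ge\frac34$. This gives $\gamma(x)\ge0.829\,tx$ in general, and $\gamma(x)\ge0.89\,tx$ if $s\ge\frac34$. On the other hand,
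\begin{equation}\label{ratio}
\frac{\Phi+G}{tx}\le(1-\alpha)\Big[\frac{0.36}h+\frac y3\max\{1,1.53s\}\Big].
\end{equation}
For $1.53s\le1$, the right side is below $0.829$. Indeed, $0.829/(1-\alpha)-y/3$ is concave in $y$ and exceeds $0.5>0.36/h$ at $y=0$ and at $y=1/0.53$.

For $1.53s\ge1$, write $1-\alpha=u+\kappa V$ with $\kappa=(3+F)/(2+t)$. Here $\kappa\le2$, and $\kappa\le1.87$ if $\tau\ge0.4$. By \eqref{V}, the right side of \eqref{ratio} is at most
\[
0.36(2+t-2rs)/R+0.51\big(s^2+\tfrac\kappa3u(1+2s)\big).
\]
This is at most $0.30+0.51$ if $\tau\le0.4$, at most $0.351+0.476$ if $\tau\ge0.4$, and at most $0.17+0.51$ if $s\ge\frac34$. Thus $\Psi(0)>\Phi+G$, and $\Psi(0)>\frac54(\Phi+G)$ if $s\ge\frac34$.

\emph{Conclusion.} For $s\le\frac34$, concavity of $\Psi$ finishes the proof. For $s\ge\frac34$, Lemma \ref{bounds}(i) gives $3N_1\le K_1$ and $K_1\ge\frac43\tau sy\ge3\tau$. Also $3N_0-2K_0\le t+2\tau\le3\tau$. So \eqref{NK} gives $p^*/(1+p^*)\le\frac49\tau$, and hence $p^*\le\frac23k_0$. Since $\frac13\cdot\frac54+\frac23\cdot\frac89>1$, concavity applies again.
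\end{proof}

For the rest of this section $\tau\ge\frac12$. Thus $t\ge\max\{0.448,\frac89\tau\}$, $h\le0.753$ and $\alpha\le0.409s$. Let $\cS=\ep D_1-\omega D_0$, which is $s\,\partial_s$ at fixed $\tau$. Lemma \ref{form} gives
\[
\cS\log E=2+6\ep E,\quad \cS\delta=\frac{\ep T}V-y^2-\frac\delta2,\quad \cS G=\frac{3V}{2u\vp}+\frac{\ep\delta}\vp-\frac G2 .
\]
Using $y^2=E(1+2s-3Vy^2)$ and Lemma \ref{bounds}, we obtain
\begin{equation}\label{S}
0<\cS\delta\le\frac{3(1+s)EV}{2u^2}\le\frac{\vp T}{2u},\qquad \cS G\ge\frac V{3u}.
\end{equation}

\begin{lemma}\label{mono}
For fixed $\tau\ge\frac12$, $p^*$ is strictly decreasing in $s$.
\end{lemma}

\begin{proof}
Let $N=N_0+N_1$ and $K=K_0+K_1$. From $t\ge\frac89\tau$ we get $t+2\tau\le\frac{13}4N_0$. From $\tau\le\ep$ we get $K_1\le1.54\,\ep E(t+2\tau)$. Hence $K_0\le\frac{13}4N$ and $K\le\frac{13}4N(1+1.54\,\ep E)$.

Next, $\cS N_0=s(6\tau(1-t)/\vp^2-\Phi)$. This is negative if $t\ge1$, and at most $0.155s$ otherwise. As $\cS K_0=\frac23\tau Rs$, we get $\cS N_0\le0.26\,\cS K_0$ and $\cS N_0\le0.24N$. By \eqref{S}, $\cS N_1\le\frac y2K_1$.

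Finally, $K_1=\frac23\tau(2+t)(1-\alpha)E(1+2s-uG)$. The formula for $\cS G$ and $\delta\le T$ give
\[
\cS\log(1+2s-uG)\ge0.72s-0.15\,\ep E .
\]
Since $\alpha/(1-\alpha)\le0.56s$, it follows that $\cS K_1\ge(2+5.8\,\ep E)K_1$. Altogether,
\[
K\,\cS N-N\,\cS K\le NK_1\big(\tfrac{13}8y-1.76-1.09\,\ep E\big).
\]
This is negative if $y\le1$. If $y\ge1$, then $\ep E\ge\frac23s^2/(1-\frac73s^2)\ge\frac25y^2$, and it is again negative. Now apply \eqref{NK}.
\end{proof}

We introduce explicit lower bounds for $\Psi$ and $M_1$. Let $\bar u=u+V/3$. Then $b\ge\int_0^v(u+z^2)^{-1}dz\ge v/\bar u$. The inequality $\coth z\le1/z+z/3$ now gives
\[
\frac v{\varphi(b)}\le f:=\bar u+\frac98v+\frac{27V}{64\bar u}.
\]
Hence $\Psi(p)-\Phi-G\ge\Delta$, where
\[
\Delta=\gamma(Q/V)+p/f-\Phi-G .
\]
For a constant $\delta_0\ge0$, set
\begin{align*}
\Lambda_0&=sy(2-4\tau/\vp)+\omega\big(2+4(3-2s)/\vp\big),\\
\cN&=V(17+3y+5\delta_0)-6\vp Q+p\big\{V(14+2y+5\delta_0)+\vp(1-2s-\tfrac23s^2)\big\}\\
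&\qquad-\big((1+p)\Lambda_0+\vp Q\big)/E,\\
\Sigma&=E\cN M_0/(\vp\Gamma^2).
\end{align*}

\begin{lemma}\label{prop}
Fix $p\ge0$, and consider blocks with $\tau\ge\frac12$ and $k_0>p$.

\textup{(i)} Suppose $M_0>0$ at a block. Then on the rest of its $\xi$-line $M_0>0$, $v\Delta$ decreases, and $p^*-p$ can change sign only from negative to positive. If $\mathbf M$ is positive definite at the block, it remains so.

\textup{(ii)} For fixed $\tau$, $\Delta$ decreases in $s$, provided $\tau\ge0.555$ or $p\le0.011$.

\textup{(iii)} Suppose either $\tau\ge\frac34$, or $s\ge0.54$ and $p\le\frac12$. Then $M_1\ge E\cN/\vp$ whenever $\delta_0\le\delta$. If in addition $s\ge0.21$, $\delta_0\le\delta$, $M_0>0$ and $\Sigma>1$, then $\mathbf M$ is positive definite at this block and at all blocks with the same $\tau$ and larger $s$.
\end{lemma}

\begin{proof}
(i) While $M_0>0$, $Q$ decreases, and so does $\Gamma$. By \eqref{k0}, $D_0k_0\ge15\ep k_0$. Using $\omega\nu_0\ge\ep$ and $k_0-p+Q\le k_0/\ep$, we get
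\[
D_0(\omega M_0)\ge D_0k_0-M_0/\nu_0-\vp\Gamma\ge15\ep k_0-3k_0/\ep^2>0 .
\]
So $M_0$ stays positive. With $q=Q$, the quantity $J_\zeta$ has the sign of $p^*-p$. It increases along the line by \eqref{twist}, since $Q$ decreases.

Next, $v\Delta=Q\psi_Q(d)+pv/f-H$ and $dH=p\,db+Q\,dd$. The function $f$ increases in $\bar u$ and $v$, hence along the line. Also $f\ge u+V$, so $D_0(v/f)\le1/v=D_0b$. Thus $v\Delta$ decreases.

For the last claim, write
\begin{multline*}
\frac{M_1}E=(6+5p)k_1-6Q+p(1-2s-sG)\\-(1+p)\frac{V(1+3y-G)}\vp-\frac QE-(1+p)\frac{1-e}e\Lambda .
\end{multline*}
By Lemma \ref{form}, $D_0k_1\ge1$, $0\le D_0G\le1$, $D_0Y\le0$ and $D_0(V/\vp)=2u/\vp$. It follows that
\[
D_0(1-2s-sG)>0,\qquad D_0\frac{V(1+3y-G)}\vp\le2,\qquad D_0\Lambda\le-2\vp .
\]
The last bound compensates $D_0(Q/E)\le2/E$, so $M_1/E$ increases. So does $E/\omega=s/(r(1-e))$. Hence $M_0M_1/\Gamma^2$ increases.

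(ii) Let $z=(1+0.45\,t\sqrt h)^{-1}$. Since $t\sqrt h\ge0.388$, we have $z(1+z)/2\le0.79$. Also $\alpha t/V=2rF/(2+t)\le0.55$ and $(1-\alpha)^2\ge u$. As $x\gamma'(x)$ increases in $x$, these bounds give
\[
\cS\gamma(Q/V)\le0.79\,\alpha th/(1-\alpha)^2\le0.328\,V/u .
\]
With $c=\frac3{2\tau}-\frac13$ and $\sigma=1-\bar u=cV$, we have
\[
\cS f/V=\tfrac9{16}\sqrt{c/\sigma}+\tfrac{27}{64}(1-\sigma)^{-2}-c .
\]
Minimizing over $\sigma\in(0,1)$ shows that this is positive for $c\le2.37$, and at least $-0.14$ for $c\le\frac83$. Since $f>\frac34$, the claim follows from \eqref{S}.

(iii) We have $\Lambda=\Lambda_0+s\delta(1-4\tau/\vp)$. The hypothesis gives $(1+p)(1-4\tau/\vp)\le\frac23\tau E$. Substitute $k_1$ and $T$ in $M_1$, and use $0\le G\le\frac23s$. This gives $M_1\ge E\cN/\vp$.

Now let $s$ increase. The bound $\delta_0\le\delta$ persists by \eqref{S}. The function $\Gamma$ decreases, while $\omega M_0$ and $E/(\vp\omega)$ increase. It remains to see that $\cN$ increases.

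We have $\vp Q/V\le2.43$ and $\partial_s(\vp Q/V)\le\frac13$. So $17+3y-6\vp Q/V$ is positive and increasing. The derivative of the term in braces is at least
\[
\tfrac23\tau(14+2y+2y/u)-6-4s-2r+8rs+4rs^2,
\]
which is positive if $\tau\ge\frac34$ or $s\ge\frac12$. Lastly, $\Lambda_0/E$ and $\vp Q/E$ are sums of products of positive decreasing functions. Here $(1-e)/u$ decreases because $6su\ep\ge1-e$ in the stated ranges.
\end{proof}

By these lemmas, finitely many evaluations suffice for $\frac12\le\tau\le0.99$. Row $j$ of Table \ref{tab} concerns the two blocks
\[
C_j:\ (\tau,s)=(\tau_{j-1},s_j^-),\qquad B_j:\ (\tau,s)=(\tau_j,s_j^+).
\]
The right side of the formula \eqref{p} increases in $Y$ and $G$.

At $C_j$ we insert the lower bounds of Lemma \ref{bounds}(ii), and let $\delta_0$ be the resulting lower bound for $\delta$. The column $\Sigma$ is the smaller of its values at $p=p_{j-1}$ and $p=p_j$. In all cases $M_0>0$.

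At $B_j$ we insert the upper bounds, and evaluate $\Delta$ at $p=p_j$.

Each entry thus involves only the two series, square roots, and the numbers $\theta_\lambda=\frac12+\sin(\frac13\arcsin(2e-6\lambda^2s^2V-1))$. The entries were evaluated by hand to about six digits, and the bounds are rounded in the safe direction.

\begin{table}[htb]
\small
\begin{tabular}{r|ccc|c|ccc|ccc}
 & & & & & \multicolumn{3}{c|}{at $C_j$} & \multicolumn{3}{c}{at $B_j$}\\
$j$&$\tau_j$&$t(\tau_j)$&$\Phi(\tau_j)$&$p_j$&$s_j^-$&$p^*\ge$&$\Sigma\ge$&$s_j^+$&$p^*\le$&$\Delta\ge$\\\hline
0&.500&0.4482&.1568&0&&&&&&\\
1&.555&0.5218&.1834&.011&.646&.0116&1.48&.639&.0093&.0022\\
2&.605&0.5967&.2108&.028&.625&.0281&1.21&.620&.0275&.0046\\
3&.650&0.6725&.2385&.047&.604&.0472&1.15&.601&.0465&.0035\\
4&.690&0.7485&.2663&.068&.583&.0687&1.13&.582&.0676&.0024\\
5&.725&0.8235&.2938&.092&.562&.0927&1.08&.563&.0908&.0028\\
6&.760&0.9090&.3248&.118&.541&.1191&1.03&.543&.1176&.0012\\
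7&.790&0.9930&.3552&.150&.518&.1507&1.01&.521&.1497&.0046\\
8&.820&1.0905&.3901&.183&.496&.1837&1.02&.501&.1819&.0031\\
9&.850&1.2068&.4310&.224&.471&.2245&1.03&.478&.2227&.0022\\
10&.880&1.3509&.4806&.276&.442&.2764&1.04&.451&.2756&.0017\\
11&.910&1.5402&.5434&.345&.407&.3453&1.05&.420&.3443&.0007\\
12&.935&1.7604&.6127&.442&.363&.4421&1.04&.379&.4412&.0158\\
13&.960&2.1037&.7122&.550&.320&.5514&1.10&.344&.5481&.0030\\
14&.978&2.5563&.8276&.710&.266&.7121&1.23&.294&.7065&.0142\\
15&.990&3.2147&.9669&.905&.210&.9061&1.57&.240&.9025&.0237
\end{tabular}
\medskip
\caption{In each row $p^*(B_j)<p_j<p^*(C_j)$, $\Sigma>1$ and $\Delta>0$.}\label{tab}
\end{table}

For example, at $C_7$ we have $k_0=1.7682$, $1/\nu_0=0.09346$, $E=1.0251$, $Y\ge1.3581$ and $G\ge0.1523$. For $p=0.15$ this gives $\Gamma=1.5726$, $M_0=3.156$ and $\cN=2.144$. At $B_7$ we have $Y\le1.4091$, $G\le0.1603$, $\gamma(Q/V)=0.4101$ and $f=1.3627$.

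\begin{proof}[Proof of Proposition \ref{key}]
By Lemma \ref{small} we may assume $\tau>\frac12$.

\emph{Step 1: a block $X$ with $\tau\ge\tau_{j-1}$ and $p^*\le p_j$ is concave.} By induction we may assume $p^*\ge p_{j-1}$. The matrix $\mathbf M$ is affine in $p$. By the table and Lemma \ref{prop}(i),(iii), it is therefore positive definite whenever
\begin{equation}\label{reg}
\tau\ge\tau_{j-1},\qquad e\ge e(C_j),\qquad p_{j-1}\le p\le p_j .
\end{equation}
By Lemma \ref{prop}(i), $p^*>p_j$ on the $\xi$-line issuing from $C_j$. So Lemma \ref{mono} gives $e(X)>e(C_j)$, and \eqref{reg} holds at $X$ with $p=p^*$.

\emph{Step 2: if $\tau_{j-1}\le\tau\le\tau_j$ and $p^*\ge p_j$, then \eqref{star} fails.} As in Step 1, $e(B_j)>e(C_j)$. Take $p=p_j$. On the part of the $\xi$-line through $B_j$ with $\tau_{j-1}\le\tau\le\tau_j$, we have $M_0>0$ by \eqref{reg}. The table and Lemma \ref{prop}(i) then give $p^*\le p_j$ and $\Delta>0$ there.

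By Lemma \ref{mono}, our block has smaller or equal $s$ than the block on this line with the same $\tau$. So $\Psi(p_j)>\Phi+G$ by Lemma \ref{prop}(ii). Lemma \ref{small} and the concavity of $\Psi$ give $\Psi(p^*)>\Phi+G$.

It remains to treat $\tau\ge0.99$ with $p=p^*\ge0.9$. Here $h\le0.1982$, $k_0\ge34$ and $\sqrt C\ge2.32$. By \eqref{ode}, $r(2+t)^4$ decreases, so $r\le0.255h^2$. From \eqref{NK} and $(1-\alpha)/\vp\ge\frac13$ we get
\begin{equation}\label{tail}
p\ge\frac{1-\frac23s-hu}{\frac3{2\tau}-1+\frac23s+E(1+2s)}\ge2(1-h)(1-3r)(1-2s).
\end{equation}
The second inequality uses $E\le s^2/(1-3s^2)$.

\emph{Step 3: if $s\le0.9h$, then \eqref{star} fails.} Put $x=\sqrt h\le0.446$. We have $G\le0.25x^2$ and $f\le1+\frac98v\le1+0.88x$. By \eqref{tail}, $p\ge2-5.6x^2+2x^4$. Since $R=\sqrt C\,x$ and $t\sqrt h=\sqrt C-2x$, we also have $R+\gamma(Q/V)\ge R+\frac{16}{17}\gamma(h)\ge3.13x$. Therefore
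\[
(1+0.88x)\Delta\ge x\,(1.37-3.0956x-0.22x^2+2x^3)>0 .
\]

\emph{Step 4: if $s\ge0.9h$, then the block is concave.} By \eqref{tail}, $p\ge\max\{0.9,\,2-6.3s\}$. Take $\delta_0=0$. We have $V\ge0.66s$ and $Q/V\le\min\{0.2,1.003h\}$. The term in braces in $\cN$ is at least $3+3s$. Also $\Lambda_0/E\le0.76+6r/s$ and $\vp Q/E\le2.23$.

Moreover $\Gamma\le1.2+2.52p$, so $\Gamma^2\le13(1+p)$ and $\omega M_0\ge25.7$. Hence $\vp\Gamma^2/(EM_0)\le1.52(1+p)r/s$. Since $r/s\le0.315s$,
\begin{align*}
\cN-\frac{\vp\Gamma^2}{EM_0}&\ge8.8s+(3+3s)p-(1+p)(0.76+2.4s)-2.23\\
&\ge6.9s+2.24p-2.99>0 .
\end{align*}
By Lemma \ref{prop}(iii), $M_0M_1>\Gamma^2$.
\end{proof}

\section{Optimal Controls}

We relax \eqref{opt} to the following problem over nested families:
\begin{equation}\label{relax}
\sup\Big\{\sum_iH(X_i)\ :\ \sum_ib(X_i)\le m_0L,\quad\sum_id(X_i)\le(1-m_0)L\Big\}.
\end{equation}

\begin{lemma}\label{equal}
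The supremum \eqref{relax} is attained. Every maximizer consists of finitely many identical blocks and satisfies both constraints with equality. If it has at least two blocks, they satisfy \eqref{star}.
\end{lemma}

\begin{proof}
\emph{Existence.} In a block, $|(\theta'/\theta)'|\le1$. So $v\le\min\{b,d\}$ and $H\le Vl\le l^3$, where $l=b+d$. Hence $\sum H(X_i)\le L\,H(X_0)^{2/3}$, and $H(X_0)$ stays away from $0$ along a maximizing sequence. Since $V<\min\{s,u\}$, $a\ge s\exp(-L)$ and $1-A\ge u/\cosh L$, the block $X_0$ stays in a compact set.

Order the other blocks by decreasing length, so that $H(X_i)\le(L/i)^3$. Pass to a diagonal subsequence and discard the blocks that degenerate. The limit is a maximizer.

\emph{Equal gradients.} Fix a maximizer and a block $X=X_i$ with $i\ge1$. Suppose the gradients of $H$ at $X$ and $X_0$ differ. Transferring a small amount $\epsilon$ of $b$ or $d$ between them then gains at least $c\epsilon$, for some $c>0$.

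Discard the blocks whose ranges no longer meet that of the new $X_0$. These have $V=O(\epsilon)$, and their total length tends to $0$, so the loss is $o(\epsilon)$. Lemma \ref{sort} now yields a better nested family, a contradiction. So $X$ and $X_0$ have the same gradient $(p,q)$. As $p^*,q^*>0$ at every block, the same argument shows that both constraints are equalities.

\emph{Merging.} Consider the blocks $Z\ge X_0$ with
\[
\max\Big\{\frac{b(Z)-b(X_0)}{b(X)},\ \frac{d(Z)-d(X_0)}{d(X)}\Big\}=1 .
\]
Both $b$ and $d$ increase in $\xi$ and in $\zeta$. Also $d\to\infty$ as $a\to0$, and $b\to\infty$ as $A\to1$. So these blocks form an arc joining the $\xi$-line and the $\zeta$-line through $X_0$. Any such $Z$ may replace the pair $X_0,X$. Hence $H(Z)-H(X_0)\le H(X)$.

On the $\xi$-line, $H(Z)-H(X_0)\ge k_0(X)(b(Z)-b(X_0))$, because $k_0$ is increasing. By \eqref{cone}, the first ratio is less than $1$ there. Likewise the second ratio is less than $1$ on the $\zeta$-line. So both ratios equal $1$ at some $Z$. Proposition \ref{growth}, applied to $X_0\le Z$, shows that $X$ satisfies \eqref{star}.

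\emph{Identical blocks.} Let $J=H-pb-qd$, and let $S\ge X$ be any critical point of $J$. Since $\varphi$ and $\psi_q$ are subadditive, Proposition \ref{growth} shows that $S$ also satisfies \eqref{star}. By Proposition \ref{key}, $S$ is a nondegenerate local maximum of $J$.

We finish with the order-interval argument for monotone flows (cf.\ \cite{Ma}). By \eqref{twist}, the rectangle $\{X\le S\le X_0\}$ is forward invariant under the flow of $\nabla_{(\xi,\zeta)}J$. Every orbit in it converges to one of finitely many critical points. Each of these has an open basin. Since the rectangle is connected, there is only one, so $X=X_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Constant resources have no advantage, so let $m$ be admissible and nonconstant. Take the profiles $w_i$ of the components of $\{\theta'\ne0\}$. The critical values of $\theta$ form a null set, so Lemma \ref{sort} applies with $(a,A)=(\min\theta,\max\theta)$. Hence $\int\theta-m_0L$ is at most the value of \eqref{relax}. By Lemma \ref{equal}, this value is $kH(L/k,m_0L/k)$ for some $k$. It is attained by $m_k^\pm$.

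If $m$ is optimal, the family produced by Lemma \ref{sort} is therefore a maximizer, and none of the replacements raised a profile. So for some $k$ we have $w^{(1)}=\dots=w^{(k)}=w_{a,A}$ and $w^{(j)}=0$ for $j>k$. By continuity, there are exactly $k$ profiles $w_i$, each equal to $w_{a,A}$. Their lengths add up to $L$. Thus $\theta$ alternately rises and falls through the same block, and $m=m_k^\pm$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
The function $g$ is positive. It tends to $0$ as $l\to0$ and as $l\to\infty$, because $H\le\min\{l^3,3\}$. At a critical point of $g$ we have $H=p^*b+q^*d$, so \eqref{star} holds. Proposition \ref{key} then gives $g''<0$. Hence there is exactly one critical point $l_*$.

In the original variables, $F_\mu(m_k^\pm)=|\Omega|(m_0+g(L/k))$. The difference $g(L/k)-g(L/(k+1))$ is positive for $L\le kl_*$. It is negative for $L\ge(k+1)l_*$, and strictly decreasing in between. Let $L_k$ be its zero, and put $\mu_k=|\Omega|^2/L_k^2$. The claim follows from Theorem \ref{T1}.
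\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor}]
Suppose $m_k^\pm$ is optimal with $k\ge2$. Its block satisfies \eqref{star} by Lemma \ref{equal}, so $\tau>\frac12$ by Proposition \ref{key}. Then
\[
\tfrac14m_0(1-m_0)L^2\ge bd\ge vd=t>0.448 .
\]
This gives $\mu<0.56\,m_0(1-m_0)|\Omega|^2$.
\end{proof}

\end{document}
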